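# Feasible GLS with Weak Exogeneity and Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a time series regression with $T$ observations and $K$ weakly exogenous regressors, least squares has a bias of order $K/T$. So does GLS with the true error covariance. We show that the iterated Cochrane–Orcutt estimator does not. The bias of a GLS estimator is, to first order, the feedback times the autocovariance of its own residuals, and fitting autoregressive errors sets this autocovariance to zero. The fitted autoregression is itself biased, and its bias is what corrects the coefficients. With a fixed lag order, the usual nonlinear least squares t-test is valid for $K=o(T^{3/4})$, and this rate is sharp. A recentered version is $\sqrt T$-consistent when $K$ is a small fraction of $T$, and gives valid inference whenever leverage vanishes. We allow for an arbitrary exogenous design, unknown feedback directions, unknown serial correlation and, up to logarithmic factors, infinitely many lags.

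## 1 Introduction

In most time series regressions, today's shock moves tomorrow's regressors. Mikusheva and Sølvsten (2023), henceforth MS, show that such feedback gives OLS a bias of order $K/T$. The bias can invalidate the t-test once $K$ is of order $\sqrt T$. It is proportional to the sum of the first lower diagonal of the annihilator matrix, which they call the lower trace. They remove it with an instrumental variables estimator whose tuning constant is, to first order, the lower trace divided by $T$.

That number has an older meaning. It is, to first order, the mean autocorrelation of OLS residuals when the errors are white noise (Durbin and Watson, 1950). A researcher who fits autoregressive errors to a large regression will find serial correlation that does not exist, and its size is set by the same quantity as the bias. We ask what happens if she corrects for it. One would expect further damage, because GLS with a wrong filter is itself biased under feedback (Hayashi and Sims, 1983; Hansen and West, 2002).

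We show that the two biases cancel. There are four results.

First, the bias of any GLS estimator with a filter near the true one is, to first order, a linear combination of the autocovariances of its own residuals.

Second, the estimator of Cochrane and Orcutt (1949) has bias of order $(K/T)^2$. Up to this term, it behaves like an infeasible estimator that uses the unobserved strictly exogenous part of the regressors as instruments. The cancellation is lost if the fitted autoregression is replaced by the true one or by a $\sqrt T$-consistent estimate. It is also lost if the iteration stops after a fixed number of rounds.

Third, we compute the second-order bias. It shows that the textbook t-test is valid for $K=o(T^{3/4})$ and, in general, no further.

Fourth, we give an exactly recentered version that remains $\sqrt T$-consistent when $K$ is a small fraction of $T$.

These findings bear on three bodies of work. The closest is MS, from whom we take the model of feedback and the idea of choosing weights that annihilate a lower trace. Their feasible estimator and limit theory cover white noise errors and one period of feedback. For longer feedback they give a bias formula, and they leave serial correlation open. Our Theorem 5 supplies feasible estimation and inference with both. Mikusheva, Sølvsten and Jing (2026) allow dependent errors, but require independent clusters and controls that are known to be strictly exogenous.

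A second literature compares OLS and GLS with a fixed number of regressors. Baillie et al. (2024) and Perron and González-Coya (2026) study when each is consistent. Maeshiro (1996) observes that, with a lagged outcome, the bias from neglected serial correlation can happen to offset the small-sample bias of OLS. In our results the offset is automatic and holds for every design. The variance we obtain is familiar from closed-loop system identification with a flexible noise model (Forssell and Ljung, 1999).

A third literature concerns the bias that many fixed effects cause in estimated autoregressions (Nickell, 1981). Hansen (2007) removes this bias before applying GLS with strictly exogenous regressors. Under feedback, that step would restore the bias in the coefficients. We have not found the self-correction, or its $T^{3/4}$ boundary, in any of these literatures.

Section 2 gives the model and the bias of GLS. Section 3 studies the Cochrane–Orcutt estimator, and Section 4 treats inference. Section 5 presents the recentered estimator. Appendix A contains all proofs.

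**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\tau=K/T$. The positive constants $c$ and $C$ may change from line to line and are free of $T$. The $T\times T$ lag matrix $D$ has $D_{t,t-1}=1$ and zeros elsewhere. A *filter* is a power series $F(z)=\sum_{j\ge0}F_jz^j$. We identify it with the matrix $F(D)$, so filters commute, and $F'$ is the transposed matrix.

## 2 Bias of GLS

### 2.1 Model and assumptions

We observe $y=X\beta+u$, where $X$ is $T\times K$ with rows $x_t'$, and we estimate the contrast $r'\beta$. The regressors and errors satisfy
$$
x_t=\tilde x_t+\sum_{\ell=1}^{t-1}\alpha_\ell u_{t-\ell},\qquad \phi(D)u=\varepsilon,\qquad \phi_0=1 .
$$
The strictly exogenous part $\tilde X=[\tilde x_1,\dots,\tilde x_T]'$, the feedback vectors $\alpha_\ell$ and the filter $\phi$ are unknown and may change with $T$. Let $\psi=1/\phi$ and $\alpha(z)=\sum_{\ell\ge1}\alpha_\ell z^\ell$. The researcher fits autoregressive errors of order $p$.

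**Assumption 1.**

1. $\tilde X$ is non-random, $\tilde X'\tilde X=TI_K$, and $\|r\|=1$.
2. The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2\ge c$, and $E\varepsilon_t^4\le C$.
3. $\sum_j(1+j)^2(|\phi_j|+|\psi_j|+\|\alpha_j\|)\le C$.
4. $1\le p\le(\log T)^2$ and $\sum_{j>p}(1+j)^2(|\phi_j|+\|\alpha_j\|+\|(\phi\alpha)_j\|)\le C/T$.
5. $p^{10}K/T\le c_0$, where $c_0>0$ is sufficiently small given the other constants.

Part 1 amounts to conditioning on a full-rank $\tilde X$ and choosing coordinates, since all our estimators are equivariant. No stationarity of $\tilde x_t$ is required.

If the errors are AR($p_0$) and feedback lasts $L$ periods, part 4 holds for every fixed $p\ge p_0+L$. Part 5 then allows $K$ to be proportional to $T$. If the coefficients decay geometrically, as with ARMA errors or a lagged outcome among the regressors, part 4 holds when $p$ is a large multiple of $\log T$. We have not optimized the powers of $p$.

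The case $\phi=1$ is the model of MS, with pre-sample shocks placed in $\tilde x_t$. When $\phi\neq1$, the regressors are weakly exogenous for the innovations $\varepsilon_t$, and OLS can be inconsistent even for fixed $K$. This differs from settings, such as overlapping forecast errors, in which $x_t$ is orthogonal to $u_t$ but not to its innovation. We make no claim about those.

### 2.2 Bias and residual autocovariance

For intuition, take white noise errors and one period of feedback. Let $P=I-M$ project on $X$, and let $e=M\varepsilon$ be the OLS residual. The normal equations read
$$
\tilde X'e+\alpha_1\,e'D\varepsilon=0 .
$$
The second term causes the bias, and it involves the unobserved errors. Split it as
$$
e'D\varepsilon=e'De+\varepsilon'MDP\varepsilon .
$$
If $X$ were fixed, the first piece would have mean $\sigma^2\operatorname{tr}(DM)$, a multiple of the lower trace. The second would have mean $\sigma^2\operatorname{tr}(MDP)=0$. This suggests that the whole bias sits in the observable piece $e'De$.

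For the general statement, let $g$ be a polynomial of degree at most $p$ with $g_0=1$. Define
$$
\hat\beta_g=(X'g'gX)^{-1}X'g'gy,\qquad \hat u_g=y-X\hat\beta_g,\qquad e_g=g\hat u_g,\qquad R_\ell(g)=e_g'D^\ell e_g/T .
$$
Let $Z=\phi\tilde X$, and let $\tilde P=I-\tilde M$ project on $Z$. Put
$$
S=Z'Z/T,\qquad \bar S=S+\sigma^2\sum_{\ell\ge1}\alpha_\ell\alpha_\ell',\qquad m_\ell=\operatorname{tr}(D^\ell\tilde M)/T\quad(\ell\ge1).
$$
The normalized lower traces satisfy $|m_\ell|\le\tau$. Finally, let
$$
N_T=r'(Z'Z)^{-1}Z'\varepsilon,\qquad \eta_T=(p^3\sqrt K+p^8)/T .
$$
The variable $N_T$ has mean zero and variance $\sigma^2r'S^{-1}r/T$. Under Assumption 1, $\eta_T=O(T^{-1/2})$, and $\eta_T=o(T^{-1/2})$ if $\tau\to0$.

**Theorem 1 (Bias of GLS).** *Suppose Assumption 1 holds. Let $g$ depend on the data in any way, put $\delta=\sum_j|g_j-\phi_j|$, and suppose $p^2\delta\le c_0$ with probability approaching one. Then*
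$$
r'\hat\beta_g-r'\beta=N_T+\sum_{\ell\ge1}r'S^{-1}\alpha_\ell\,R_\ell(g)+O_p(\delta^2+\tau^2+\eta_T),\tag{1}
$$
$$
r'\hat\beta_g-r'\beta=\sigma^2\sum_{\ell\ge1}r'\bar S^{-1}\alpha_\ell\,\{m_\ell+(g\psi)_\ell\}+O_p(\delta^2+\tau^2+p^3/\sqrt T).\tag{2}
$$

Equation (2) separates the two biases. The terms $m_\ell$ give the many-regressor bias. For $g=\phi=1$ they reproduce the formula of MS to first order in $\tau$. The terms $(g\psi)_\ell$ give the bias from using a wrong filter. In particular, for fixed $p$, GLS with the true filter, or with any $\sqrt T$-consistent estimate of it, keeps the many-regressor bias.

Equation (1) shows that the residuals record the sum of the two biases. What a filter should whiten is therefore the residuals, and with many regressors this differs from whitening the errors. For fixed $K$, (1) is the algebra behind the test of Durbin (1970). The new point is that it has no additional term of order $K/T$.

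## 3 A self-correcting estimator

### 3.1 The Cochrane–Orcutt estimator

Fix a constant $B\ge2\max\{\sum_j|\phi_j|,\sum_j|\psi_j|\}$; the constant $c_0$ may depend on it. Let $\mathcal G$ contain the polynomials of degree at most $p$ with $g_0=1$, $\sum_j|g_j|\le B$ and $\min_{|z|\le1}|g(z)|\ge1/B$. Define
$$
(\hat\beta^{\rm CO},\hat g)\in\arg\min_{b\in\mathbb R^K,\ g\in\mathcal G}\ \|g(y-Xb)\|^2 .
$$
This is the usual least squares fit of a regression with AR($p$) errors. The Cochrane–Orcutt iteration minimizes over $b$ and $g$ in turn.

**Theorem 2 (Self-correction).** *Suppose Assumption 1 holds. Then*
$$
r'\hat\beta^{\rm CO}-r'\beta=N_T+O_p(p^2\tau^2+\eta_T).
$$

The estimator computes no traces, and it does not know which regressors are subject to feedback. Yet its leading term contains only the strictly exogenous part of the regressors.

The iteration can have several fixed points (Betancourt and Kelejian, 1981). The proof covers every fixed point that fits at least as well as the true parameters, with $\phi$ truncated at lag $p$. When $\phi=1$, this includes the limit of the iteration started from OLS.

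### 3.2 Limits of the self-correction

The basic model of MS already shows how far the cancellation goes.

**Theorem 3.** *Suppose Assumption 1 holds with $\phi=1$, $\alpha_\ell=0$ for $\ell\ge2$, $p$ fixed, and $\tau\to0$.*

*(i) We have*
$$
r'\hat\beta^{\rm CO}-r'\beta=N_T-\sigma^2r'\alpha_1\,b_T+O_p(\tau^3+\eta_T),
$$
*where*
$$
b_T=m_pm_{p+1}+\frac1T\sum_{j=1}^pm_j\operatorname{tr}\big[\tilde MD\tilde P\{D^j+(D')^j\}\big].
$$

*(ii) Let $p=1$, and let $\hat\beta^{(n)}$ be the estimate after $n$ rounds of the iteration started from OLS. Put $\pi=\sigma^2\|\alpha_1\|^2/(1+\sigma^2\|\alpha_1\|^2)$. For fixed $n\ge0$,*
$$
r'\hat\beta^{(n)}-r'\beta=\pi^n\,\sigma^2r'\bar S^{-1}\alpha_1\,m_1+o_p(\tau)+O_p(T^{-1/2}).
$$

Each round multiplies the OLS bias by $\pi$, the share of regressor variance in the feedback direction that is due to feedback. In the first simulation design of MS, $\pi=9/13$, so two-step GLS keeps about 69 percent of the first-order bias. Two-step and iterated GLS are thus not asymptotically equivalent.

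## 4 Inference

Let $\hat U=[D\hat u_g,\dots,D^p\hat u_g]$, and let $M_{\hat U}$ be its annihilator. We use the standard Gauss–Newton variance estimator and t-statistic:
$$
\hat V_g=R_0(g)\,r'(X'g'M_{\hat U}\,gX)^{-1}r,\qquad t_g=(r'\hat\beta_g-r'\beta)/\hat V_g^{1/2}.
$$

**Theorem 4.** *Suppose Assumption 1 holds and $\max_t\|\tilde x_t\|^2/T\to0$.*

*(i) If $pK=o(T^{3/4})$, then $t_{\hat g}\Rightarrow N(0,1)$.*

*(ii) In the setting of Theorem 3, suppose $\operatorname{tr}(D\tilde P)/K\to1$ and $K/T^{3/4}\to\lambda\in(0,\infty)$. Then $t_{\hat g}+\sigma\lambda^2r'\alpha_1\Rightarrow N(0,1)$.*

The leverage condition is the one in Theorem 5 of MS. The conditions on the design in part (ii) hold, for example, when $\tilde X$ spans the dummies of $K$ consecutive blocks of nearly equal length. The exponent $3/4$ is therefore sharp for every fixed $p$.

The self-correction has a cost when the errors are known to be white noise. With one period of feedback and $\tau\to0$, the estimator of MS has asymptotic variance $\sigma^2r'\bar S^{-1}r/T$, while ours is $\sigma^2r'S^{-1}r/T$. The two agree for contrasts orthogonal to $\alpha_1$. In the feedback direction, ours is larger by the factor $1/(1-\pi)$.

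## 5 Extension to proportionally many regressors

A second-order bias remains because $\hat g$ is the wrong filter. The filtered errors $\hat gu$ are not white, so the term $\varepsilon'MDP\varepsilon$ of Section 2.2 is replaced by one with nonzero mean. To remove it we use two filters. The filter $f$ estimates $\phi$, and the filter $g$ is applied to the data.

Let $M_g$ be the annihilator of the observed matrix $gX$. For $g,f\in\mathcal G$ and $\omega>0$, let $\Sigma=\omega\,(g/f)(g/f)'$. This is the covariance of $gu$ when $(\phi,\sigma^2)=(f,\omega)$. Consider the $2p+1$ equations
$$
e_g'D^je_g=\operatorname{tr}(M_gD^jM_g\Sigma),\qquad j=0,\dots,p,\tag{3}
$$
$$
\operatorname{tr}(M_gD^j\Sigma)=0,\qquad j=1,\dots,p.\tag{4}
$$
Equations (3) correct the estimated autoregression, in the spirit of Hansen (2007). Equations (4) ask that the residuals be uncorrelated with the lagged filtered errors. For $f=1$ they are the trace equations of MS with weight matrix $g'g$.

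Let $(\check g,\check f,\check\omega)$ be a solution whose coefficients are closest in $\ell_1$ distance to $(\hat g,\hat g,R_0(\hat g))$. If there is none, use that triple itself.

**Theorem 5.** *Suppose Assumption 1 holds. Equations (3) and (4) have a solution with probability approaching one, and*
$$
r'\hat\beta_{\check g}-r'\beta=N_T+O_p(\eta_T)=O_p(T^{-1/2}).
$$
*If also $\max_t\|\tilde x_t\|^2/T\to0$, then $t_{\check g}\Rightarrow N(0,1)$.*

For any fixed autoregressive order and feedback length, the estimator is $\sqrt T$-consistent for $K$ up to a positive fraction of $T$. Its t-test is valid over the whole range of Theorem 5 of MS. We do not give a numerical value for that fraction, whereas MS obtain $1/5$ in their model. We also do not derive a limit distribution when $K/T$ stays away from zero.

## Appendix A Proofs

**Notation.** Let $w_j=(1+j/p)^2$. For filters $F$ and $G$, put
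$$
\|F\|_w=\sum_jw_j|F_j|,\qquad \langle F,G\rangle=\sum_jF_jG_j,\qquad \|F\|_2^2=\langle F,F\rangle .
$$
Since $w_{i+j}\le w_iw_j$, the norm $\|\cdot\|_w$ is submultiplicative. It also dominates the operator norm. Let $\bar\phi$ be $\phi$ truncated at degree $p$, so that $\|\phi-\bar\phi\|_w\le C/T$. Define
$$
\mathcal N=\{g:\deg g\le p,\ g_0=1,\ \|g-\phi\|_w\le c_1/p^2\}.
$$
We take $c_1$ small, then $c_0$ small, and then $T$ large. In particular, $\mathcal N\subset\mathcal G$.

For a filter $g$, put $Z_g=g\tilde X$, $S_g=Z_g'Z_g/T$, $L_g=(Z_g'Z_g)^{-1}Z_g'$, and $\tilde P_g=Z_gL_g=I-\tilde M_g$. Thus $N_T=r'L_\phi\varepsilon$. The eigenvalues of $S$ and $\bar S$ lie in $[c,C]$. For $g\in\mathcal N$,
$$
\|S_g-S\|+\|\tilde P_g-\tilde P\|+\sqrt T\|L_g-L_\phi\|\le C\|g-\phi\|_w .
$$
For $\ell,j\ge1$, let $\Pi_{\ell j}=\sigma^2\alpha_\ell'\bar S^{-1}\alpha_j$. With $\mathcal A=[\alpha_1,\alpha_2,\dots]$, we have $I-\Pi=(I+\sigma^2\mathcal A'S^{-1}\mathcal A)^{-1}$. Hence $cI\preceq I-\Pi\preceq I$ on square-summable sequences.

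We often use $|\operatorname{tr}Q|\le\operatorname{rk}(Q)\|Q\|$. Constants in $O(\cdot)$ are non-random and uniform in filters and lags.

### A.1 Auxiliary lemmas

The first lemma collects the stochastic bounds. They hold simultaneously for all filters, so they apply to data-dependent ones.

**Lemma 1.** *There is a random variable $\zeta\ge p/\sqrt T$ with $E\zeta\le Cp^3/\sqrt T$ such that the following hold for all $g\in\mathcal N$ and all filters $F,G,H$ with $\|\cdot\|_w\le1$.*

*(a) $\|\tilde X'F'G\varepsilon\|\le T(C\sqrt\tau+\zeta)$.*

*(b) $|\operatorname{tr}(F'G)/T-\langle F,G\rangle|\le p/T$ and $|\varepsilon'F'G\varepsilon/T-\sigma^2\langle F,G\rangle|\le\zeta$.*

*(c) $|\varepsilon'Q\varepsilon-\sigma^2\operatorname{tr}Q|\le T\zeta\sqrt\tau$ for $Q\in\{F'H\tilde P_gG,\ F'\tilde P_gH\tilde P_gG\}$.*

*(d) $|r'L_gQ\varepsilon|+\sum_\ell w_\ell|\alpha_\ell'L_gQ\varepsilon|\le\zeta$ for $Q\in\{H'G,\ H'\tilde P_gG,\ H\tilde P_gG\}$.*

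*(e) $|r'(L_g-L_{\bar\phi})\varepsilon|\le\zeta\|g-\phi\|_w$.*

*Proof.* The expressions inside the norms are linear in each of $F,G,H$. Suppose that, for the monomials $z^i,z^j,z^l$, such a norm is at most $Y_{ijl}$, with $EY_{ijl}\le s$. We have $|F_i|\le1/w_i$ and $\sum_i1/w_i\le2p$. The norm is therefore at most $\sum Y_{ijl}/(w_iw_jw_l)$ for all admissible filters, and this variable has mean at most $8p^3s$.

We take $\zeta$ to be $Cp/\sqrt T$ plus the finitely many normalized bounds constructed below. For non-random $Q$, a variance calculation gives $E|\varepsilon'Q\varepsilon-\sigma^2\operatorname{tr}Q|\le C\|Q\|_F$.

(a) The variable $V=\|\tilde X'(D')^iD^j\varepsilon\|^2/T$ is a quadratic form whose matrix has norm at most one and rank at most $K$. Hence $\sqrt V\le\sigma\sqrt K+|V-EV|/(\sigma\sqrt K)$, and the last term has bounded mean. Sum the first term using $\sum_{i,j}|F_i||G_j|\le1$, and sum the second as above.

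(b) We have $\operatorname{tr}\{(D')^iD^j\}=1_{i=j}(T-j)_+$ and $j\le pw_j$. This proves the first claim. The second follows because $\|(D')^iD^j\|_F\le\sqrt T$.

(c)–(e) Let the coefficients of $g$ range over the complex polydisc $\max_{1\le j\le p}|g_j-\phi_j|\le2c_1/p$, with primes still denoting plain transposes. On this set $\|S_g-S\|\le Cc_1$. Thus $L_g$ and $\tilde P_g$ are holomorphic, with $\|L_g\|\le C/\sqrt T$ and $\|\tilde P_g\|\le C$.

For monomial filters, each scalar $Y(g)$ appearing in (c) or (d) is holomorphic and satisfies $E|Y(g)|\le s$. Here $s=C\sqrt K$ in (c), while $s=C/\sqrt T$ or $s=C\|\alpha_\ell\|/\sqrt T$ in (d). By Cauchy's formula, its Taylor coefficients at $\bar\phi$ satisfy $E|Y_n|\le s(2c_1/p)^{-|n|}$ for every multi-index $n$. Therefore
$$
Y^*=\sum_n|Y_n|(c_1/p^2)^{|n|}\quad\text{satisfies}\quad EY^*\le s\{1-1/(2p)\}^{-p}\le2s .
$$
On $\mathcal N$ we have $|Y(g)|\le Y^*$ and $|Y(g)-Y(\bar\phi)|\le Y^*p^2\|g-\phi\|_w/c_1$. Together with $\sum_\ell w_\ell\|\alpha_\ell\|\le C$, this gives (c)–(e). ∎

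From now on we work on the event $\zeta\le T^{-1/4}$, whose probability tends to one. On it, parts 4 and 5 of Assumption 1 make $p^5(\sqrt\tau+\zeta)$ smaller than any prescribed constant. We also have
$$
p/T\le\min\{\zeta^2,\zeta\sqrt\tau\},\qquad \zeta\sqrt\tau+p\zeta\tau+p^2\zeta^2=O_p(\eta_T).\tag{5}
$$

For $b\in\mathbb R^K$, define the filter $a_b=\sum_\ell(\alpha_\ell'b)z^\ell$. Then $Xb=\tilde Xb+a_bu$ and $\|a_b\|_w\le C\|b\|$. Given $g\in\mathcal N$, we drop $g$ from $e_g$, $\hat u_g$ and $R_\ell(g)$, and set
$$
k=g\psi,\qquad d=\hat\beta_g-\beta,\qquad a=a_d,\qquad \kappa=k(1-a),
$$
$$
s_\ell=e'D^\ell k\varepsilon/T,\qquad v=\sum_{\ell\ge1}\alpha_\ell s_\ell,\qquad J_\ell=\sigma^2\operatorname{tr}(\tilde M_gD^\ell\tilde P_gkk')/T,
$$
$$
\Delta=\|g-\phi\|_w,\qquad \mu=\Delta+\tau+\zeta,\qquad \nu=\zeta+\|v\| .
$$
Here $k\varepsilon=gu$ is the filtered error, and $\|k-1\|_w\le C\Delta$. Below, $k+m$ denotes the sequence $(k_\ell+m_\ell)_{\ell\ge1}$.

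**Lemma 2.** *For every $g\in\mathcal N$ we have $X'g'gX\succeq cTI_K$, and the following hold for $\ell\ge1$.*

*(i) $\nu\le C\mu$, $\ \|d\|\le C(\sqrt\tau+\nu)$, and $\|e-\tilde M_gk\varepsilon\|\le C\sqrt T\nu$.*

*(ii) $r'd=N_T+r'S^{-1}v+O(\mu\nu)$.*

*(iii) $S^{-1}v=\sigma^2\bar S^{-1}\sum_j\alpha_j(k_j+m_j)+O(\zeta+\mu^2)$.*

*(iv) $s_\ell=R_\ell+J_\ell+O(w_\ell\{\zeta\sqrt\tau+\mu\nu\})$, and $J_\ell=O(\tau\Delta)$.*

*(v) $R_\ell=\sigma^2[(I-\Pi)(k+m)]_\ell+O(w_\ell\{\zeta+\mu^2\})$, and $R_0=\sigma^2+O(\tau+\zeta+\mu^2)$.*

*(vi) $|e'H\hat u|\le CT\mu\|H\|_w$ for every filter $H$ with $H_0=0$.*

*Proof.* We have $gXb=Z_gb+ka_b\varepsilon$. Lemma 1(a) gives
$$
\|gXb\|^2\ge\|Z_gb\|^2-CT(\sqrt\tau+\zeta)\|b\|^2\ge cT\|b\|^2 .
$$
The decomposition $k\varepsilon=gXd+e$ is orthogonal, and $\|k\varepsilon\|\le C\sqrt T$. Hence $\|d\|$, $\|\kappa\|_w$, $|s_\ell|$ and $\nu$ are at most $C$.

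Next, $e=\kappa\varepsilon-Z_gd$, and the normal equations say $Z_g'e+Tv=0$. With $\xi=TL_g'v$, it follows that
$$
d=L_g\kappa\varepsilon+S_g^{-1}v,\qquad Z_gd=\tilde P_g\kappa\varepsilon+\xi,\qquad e=\tilde M_g\kappa\varepsilon-\xi .\tag{6}
$$
Here $\|\xi\|\le C\sqrt T\|v\|$. By Lemma 1(d), the coefficients of $a$ satisfy $\sum_\ell w_\ell|a_\ell-\alpha_\ell'S_g^{-1}v|\le C\zeta$. Thus $\|a\|_w\le C\nu$. The last two bounds in (i) now follow from (6) and Lemma 1(a).

Substitute (6) into $s_\ell$. Lemma 1(b)–(d) and the bound $|s_j|\le C$ give
$$
s_\ell=\sigma^2\langle z^\ell k,\kappa\rangle-\sigma^2\operatorname{tr}\{(z^\ell k)'\tilde P_g\kappa\}/T+O(w_\ell\zeta).
$$
The inner product is $k_\ell-a_\ell+O(\Delta\{\Delta+\nu\})$. The normalized trace is $-m_\ell+O(\tau\{\Delta+\nu\})$. Hence
$$
s_\ell=\sigma^2(k_\ell+m_\ell)-\sigma^2\alpha_\ell'S^{-1}v+O(w_\ell\zeta+\mu^2+\mu\nu).\tag{7}
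$$
Multiplying by $\alpha_\ell$ and summing yields
$$
\bar SS^{-1}v=\sigma^2\sum_\ell\alpha_\ell(k_\ell+m_\ell)+O(\zeta+\mu^2+\mu\nu).
$$
Since $\nu\le C$, this gives $\nu\le C\mu$. That completes (i) and proves (iii). By (7), we also have $|s_\ell|\le Cw_\ell\mu$.

For (ii), write
$$
r'L_g\kappa\varepsilon-N_T=r'L_g(\kappa-1)\varepsilon+r'(L_g-L_{\bar\phi})\varepsilon+r'(L_{\bar\phi}-L_\phi)\varepsilon .
$$
By Lemma 1(d) and (e), the first two terms are $O(\zeta\mu)$. The third is $O(1/T)$. Now use (6) and $\|S_g^{-1}-S^{-1}\|\le C\Delta$.

For (iv), the identity $k\varepsilon-e=ak\varepsilon+Z_gd$ gives
$$
s_\ell-R_\ell=\sum_{j\ge1}a_js_{\ell+j}+(\tilde M_g\kappa\varepsilon-\xi)'D^\ell(\tilde P_g\kappa\varepsilon+\xi)/T .
$$
The sum is $O(w_\ell\mu\nu)$. The product has three kinds of terms.

- By Lemma 1(c), the term without $\xi$ is $\sigma^2\operatorname{tr}(\tilde M_gD^\ell\tilde P_g\kappa\kappa')/T+O(w_\ell\zeta\sqrt\tau)$. Replacing $\kappa$ by $k$ costs $O(\tau\nu)$ and gives $J_\ell$.
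- Each cross term has the form $\pm\sum_js_j\alpha_j'L_gQ\varepsilon$. It is $O(w_\ell\mu\zeta)$ by Lemma 1(d).
- The term $\xi'D^\ell\xi/T$ is $O(\nu^2)$.

Since $\tilde P_g\tilde M_g=0$, we may replace $kk'$ by $kk'-I$ in $J_\ell$. Thus $J_\ell=O(\tau\Delta)$, and (iv) follows.

The first claim in (v) follows from (7), (iii) and (iv). The second follows from $TR_0=\|\tilde M_g\kappa\varepsilon\|^2+\|\xi\|^2$, Lemma 1(b) and (c), and $\|\kappa\|_2^2=1+O(\mu^2)$.

Finally, $e'H\hat u/T=\sum_{j\ge1}(H/g)_jR_j$. Here $|R_j|\le Cw_j\mu$ by (v), and $\|1/g\|_w=\|\psi/k\|_w\le C$. This proves (vi). ∎

**Lemma 3.** *Suppose $\max_t\|\tilde x_t\|^2/T\to0$, and let the random filter $g\in\mathcal N$ satisfy $\mu\le Cp(\tau+\zeta)$. Then $T\hat V_g=\sigma^2r'S^{-1}r+o_p(1)$ and $N_T/\hat V_g^{1/2}\Rightarrow N(0,1)$.*

*Proof.* The leverage condition implies $\tau\to0$. With part 5 of Assumption 1, this gives $\sqrt p(\sqrt\tau+\mu)=o_p(1)$.

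Let $U=[Du,\dots,D^pu]$. Identify $h\in\mathbb R^p$ with the filter $\sum_{j=1}^ph_jz^j$. By Lemma 1(b),
$$
\|Uh\|^2/T=\sigma^2\|h\psi\|_2^2+O(p\zeta\|h\|^2).
$$
The singular values of $U/\sqrt T$ therefore lie in $[c,C]$. Since $\|X\|\le C\sqrt T$, Lemma 2(i) gives $\|\hat U-U\|\le\sqrt p\|Xd\|=o_p(\sqrt T)$. Hence $\|M_{\hat U}-M_U\|=o_p(1)$.

In operator norm, part 4 of Assumption 1 gives
$$
gX=Z+U[(\phi\alpha)_1,\dots,(\phi\alpha)_p]'+o_p(\sqrt T).
$$
Lemma 1(a) gives $\|Z'U\|\le CT\sqrt p(\sqrt\tau+\zeta)=o_p(T)$. Thus $M_{\hat U}gX=Z+o_p(\sqrt T)$. With Lemma 2(v), this proves the first claim.

The weights of $\varepsilon_t$ in $N_T$ have sum of squares $r'S^{-1}r/T$. Their largest absolute value is at most $C\max_t\|\tilde x_t\|/T=o(T^{-1/2})$. Lyapunov's theorem proves the second claim. ∎

### A.2 Proofs of the theorems

**Proof of Theorem 1.** Since $\Delta\le4\delta+C/T$, we have $g\in\mathcal N$ with probability approaching one. Lemma 2(iv) gives
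$$
v=\sum_\ell\alpha_\ell R_\ell+O(\zeta\sqrt\tau+\mu^2).\tag{8}
$$
Equation (1) follows from (8), (5) and Lemma 2(ii). Equation (2) follows from Lemma 2(ii) and (iii). ∎

**Proof of Theorem 2.** *Step 1: localization.* For $g\in\mathcal G$, the matrix $g^{-1}$ is a finite section of a Toeplitz operator whose symbol is bounded by $B$. Hence $\|g^{-1}\|\le B$.

For arbitrary $b$, put $d=b-\beta$ and $\kappa=g\psi(1-a_d)$. Then $g(y-Xb)=\kappa\varepsilon-g\tilde Xd$, with $\kappa_0=1$ and $\|\kappa\|_w\le C(1+\|d\|)$. Parts (a) and (b) of Lemma 1, which do not involve $\mathcal N$, give
$$
\|g(y-Xb)\|^2/T\ge\sigma^2+\sigma^2\|\kappa-1\|_2^2+\|d\|^2/B^2-C(\sqrt\tau+\zeta)(1+\|d\|^2).
$$
The criterion is thus coercive in $b$, and a minimizer exists. At $(\beta,\bar\phi)$ the left side is at most $\sigma^2+C\zeta$. Any pair that fits at least as well satisfies
$$
\|\kappa-1\|_2^2+\|d\|^2\le C(\sqrt\tau+\zeta).
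$$
Since $g-\phi=\phi(\kappa-1)+ga_d$, we obtain
$$
\Delta\le4\sqrt p\,\|g-\phi\|_2+C/T\le C\sqrt p\,(\sqrt\tau+\zeta)^{1/2}<c_1/p^2 .
$$
So $g=\hat g$ lies in the interior of $\mathcal N$, and $\hat\beta^{\rm CO}=\hat\beta_g$. The first-order conditions for $g$ are
$$
e'D^j\hat u=0,\qquad j=1,\dots,p.\tag{9}
$$

*Step 2: the rate of the filter.* We have $\sum_{j\ge1}k_jR_j=e'(k-1)g\hat u/T$ and
$$
(k-1)g=(g-\bar\phi)+(\bar\phi-\phi)+(g-\phi)(k-1).
$$
By (9), the first summand contributes zero. Lemma 2(vi) then gives $\sum_{j\ge1}k_jR_j=O(\mu^3)$. Inserting Lemma 2(v) and using $I-\Pi\succeq cI$, we find
$$
\|k-1\|_2^2\le C\mu(\tau+\zeta+\mu^2).
$$
Also $\Delta\le C\sqrt p\,\|k-1\|_2+C/T$. Hence $\mu^2\le Cp\mu(\tau+\zeta+\mu^2)$. Because $p\mu$ is small, it follows that
$$
\mu\le Cp(\tau+\zeta).\tag{10}
$$

*Step 3: the bias.* For a unit vector $b$, we have $b'\sum_\ell\alpha_\ell R_\ell=e'a_bg\hat u/T$. Write $a_bg=a_b\phi+a_b(g-\phi)$. By (9), the terms of $a_b\phi$ of degree at most $p$ contribute zero. The remaining filter has $\|\cdot\|_w\le C(\Delta+1/T)$. Lemma 2(vi) bounds its contribution by $C\mu^2$. By (8),
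$$
\|v\|\le C(\mu^2+\zeta\sqrt\tau).\tag{11}
$$
The theorem follows from Lemma 2(ii), (5), (10) and (11). ∎

**Proof of Theorem 3.** Here $k=g$ and $S=I_K$. The only nonzero entry of $\Pi$ is $\Pi_{11}=\pi$. For $g\in\mathcal N$ and $1\le j\le p+1$, Lemma 2(vi) with $H=z^j(g-1)$ gives
$$
R_j=e'D^j\hat u/T+O(\mu^2).\tag{12}
$$

(i) Take $g=\hat g$, and put $\epsilon=\zeta\sqrt\tau+\mu(\zeta+\mu^2)$. By (10), $\epsilon=O_p(\tau^3+\eta_T)$. By (11), $\mu\nu=O(\epsilon)$. Lemma 2(ii) and (iv) therefore give
$$
r'd=N_T+r'\alpha_1(R_1+J_1)+O(\epsilon).
$$
Equations (9) and (12) show that $R_j=O(\mu^2)$ for $j\le p$. Lemma 2(v) then yields
$$
g_j=-m_j+O(\zeta+\mu^2)\quad(1\le j\le p),\qquad R_{p+1}=\sigma^2m_{p+1}+O(\zeta+\mu^2).
$$
Using (9) and (12) again,
$$
R_1=\sum_{j=0}^pg_j\,e'D^{j+1}\hat u/T=g_p\{R_{p+1}+O(\mu^2)\}=-\sigma^2m_pm_{p+1}+O(\epsilon).
$$
In operator norm, $\tilde P_g=\tilde P+O(\mu)$ and
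$$
gg'-I=-\sum_{j=1}^pm_j\{D^j+(D')^j\}+O(\zeta+\mu^2).
$$
Substituting these into $J_1=\sigma^2\operatorname{tr}\{\tilde M_gD\tilde P_g(gg'-I)\}/T$ gives $R_1+J_1=-\sigma^2b_T+O(\epsilon)$.

(ii) Round $n$ uses $g=1-\rho_nz$, with $\rho_0=0$. The least squares update is
$$
\rho_{n+1}-\rho_n=e'D\hat u/\|D\hat u\|^2 .
$$
Suppose inductively that $\rho_n=O_p(\tau+T^{-1/2})$. Then $g\in\mathcal N$ with probability approaching one, and Lemma 2(i) gives $\|D\hat u\|^2/T=\sigma^2+o_p(1)$. By (12) and Lemma 2(v),
$$
\rho_{n+1}-\rho_n=(1-\pi)(m_1-\rho_n)+o_p(\tau)+O_p(T^{-1/2}).
$$
This closes the induction and shows that the constraint $g\in\mathcal G$ does not bind. It also gives $m_1-\rho_n=\pi^nm_1+o_p(\tau)+O_p(T^{-1/2})$. Now apply (2). ∎

**Proof of Theorem 4.** By (10), Lemma 3 applies to $\hat g$. In part (i), $p^2\tau^2+\eta_T=o(T^{-1/2})$, so the claim follows from Theorem 2.

In part (ii),
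$$
\|(I-D)\tilde P\|_F^2\le2K-2\operatorname{tr}(D\tilde P)=o(K).
$$
For fixed $j$, we have $|K-\operatorname{tr}(D^j\tilde P)|\le j\sqrt K\|(I-D)\tilde P\|_F=o(K)$. Thus $m_j=-\tau+o(\tau)$. Also, $\tilde MD\tilde P=-\tilde M(I-D)\tilde P$ has rank at most $K$ and Frobenius norm $o(\sqrt K)$. The traces in the sum defining $b_T$ are therefore $o(K)$. Hence $\sqrt T\,b_T\to\lambda^2$, and the claim follows from Theorem 3(i). ∎

**Proof of Theorem 5.** For $g,f\in\mathcal N$ and $\omega$ near $\sigma^2$, put
$$
q=g/f,\qquad \chi=f\psi-1,\qquad \Delta_f=\|f-\phi\|_w+|\omega-\sigma^2| .
$$

*Step 1: trace approximations.* For every matrix $Q$,
$$
|\operatorname{tr}\{Q(M_g-\tilde M_g)\}|\le Cp\|Q\|.\tag{13}
$$
To see this, delete the feedback beyond lag $p$ from $gX$. This changes the matrix by $O(T^{-1/2})$ in norm, and so changes its annihilator by $O(1/T)$. The resulting matrix agrees with $Z_g$ on vectors orthogonal to $\alpha_1,\dots,\alpha_p$. The two column spaces thus share a subspace of dimension at least $K-p$. Their annihilators differ by a matrix of rank at most $2p$ and norm at most one, which proves (13).

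Next, $q-k=-q\chi$ and $\|\Sigma-\sigma^2kk'\|\le C\Delta_f$. Expanding $\langle z^jk,k\rangle$ and $\langle z^jq,q\rangle$ and using Lemma 1(b), we get for $0\le j\le p$
$$
\operatorname{tr}(D^jkk')/T=k_j+O(\Delta^2+\zeta),\tag{14}
$$
$$
\operatorname{tr}\{D^j(\Sigma-\sigma^2kk')\}/T=(\omega-\sigma^2)1_{j=0}-\sigma^2\chi_j+O(\{\Delta+\Delta_f\}\Delta_f+\zeta).\tag{15}
$$

*Step 2: existence.* Parametrize $(g,f,\omega)$ by
$$
\theta=(k_1,\dots,k_p,\ \chi_1,\dots,\chi_p,\ \omega-\sigma^2).
$$
This is an affine bijection, because $g$ and $f$ are the truncations of $\phi k$ and $\phi(1+\chi)$ at degree $p$. Moreover, $\Delta+\Delta_f\le C(\sqrt p\,\|\theta\|+1/T)$.

Let $\Phi(\theta)$ collect the left sides minus the right sides of (3) and (4), divided by $T$. Replacing $M_g$ by $I$ in these equations costs $O(\tau)$. By Lemma 2(v), (14) and (15), the three blocks of $\Phi$ are
$$
-(\omega-\sigma^2),\qquad \sigma^2\Big\{k_j-\sum_{i\le p}\Pi_{ji}k_i\Big\}-\sigma^2(k_j-\chi_j),\qquad \sigma^2(k_j-\chi_j),
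$$
with an error of $O(\tau+\zeta+p\|\theta\|^2)$ in each coordinate.

Call this linear map $\mathcal L$. Its inverse is bounded, because every principal block of $I-\Pi$ is at least $cI$. For a large constant $C_1$, the continuous map $\theta\mapsto\theta-\mathcal L^{-1}\Phi(\theta)$ therefore sends the ball of radius $C_1\sqrt p(\tau+\zeta)$ into itself. By Brouwer's theorem, there is a solution with
$$
\Delta+\Delta_f\le Cp(\tau+\zeta).\tag{16}
$$
The triple $(\hat g,\hat g,R_0(\hat g))$ satisfies the same bound, by (10) and Lemma 2(v). By continuity a closest solution exists, and it also satisfies (16), with a larger constant. We now work at that solution.

*Step 3: accuracy of $f$.* Lemma 2(i) and Lemma 1(b) and (c) give
$$
R_j=\sigma^2\operatorname{tr}(\tilde M_gD^j\tilde M_gkk')/T+O(\nu),\qquad 0\le j\le p .
$$
Combining this with (3) and (13),
$$
\operatorname{tr}\{\tilde M_gD^j\tilde M_g(\Sigma-\sigma^2kk')\}/T=O(\nu).
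$$
Removing the two annihilators costs $O(\tau\Delta_f)$. By (15),
$$
|\omega-\sigma^2|+\max_{j\le p}|\chi_j|\le C\{\nu+(\mu+\Delta_f)\Delta_f\}.
$$
Hence $\Delta_f\le Cp\{\nu+(\mu+\Delta_f)\Delta_f\}$. By (16), the last term can be absorbed on the left, so $\Delta_f\le Cp\nu$.

*Step 4: the bias.* For $1\le j\le p$, equations (3) and (4) give
$$
R_j=-\operatorname{tr}\{M_gD^j(I-M_g)\Sigma\}/T .
$$
By (13) and Step 3, $R_j+J_j=O(p\tau\nu+p/T)$. Lemma 2(iv) and (16) now yield
$$
|s_j|\le C\{\zeta\sqrt\tau+p(\tau+\zeta)\nu\},\qquad 1\le j\le p .
$$
Lags beyond $p$ contribute $O(1/T)$ to $v$. Therefore
$$
\|v\|\le C\zeta\sqrt\tau+Cp(\tau+\zeta)(\zeta+\|v\|).
$$
Absorbing $\|v\|$ on the left and using (5), we obtain $\|v\|+\mu\nu=O_p(\eta_T)$. Lemma 2(ii) gives the stated expansion. Under the leverage condition, $\eta_T=o(T^{-1/2})$, and Lemma 3 gives $t_{\check g}\Rightarrow N(0,1)$. ∎
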